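# Generalized entropies of normalized lacunary sums: rates of convergence and the critical order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n=\sqrt{2/n}\sum_{k\le n}\cos(\lambda_kU+\theta_k)$, where $U$ is uniform on $[0,2\pi]$ and the positive integers $\lambda_k$ satisfy Hadamard's gap condition $\lambda_{k+1}/\lambda_k\ge q>1$. We prove that $S_n$ converges to the Gaussian law in Shannon entropy at rate $O(1/n)$ and in total variation at rate $O(n^{-1/2})$. Both rates are attained, and no arithmetic assumption on the frequencies is needed. The Rényi and Tsallis entropies converge at rate $O(1/n)$, with an explicit asymptotic formula, for all orders $0<\alpha<\alpha_q$, where $\alpha_q>1$. If $q\ge2$, the positive orders for which they converge are exactly $0<\alpha<2$.

**Keywords:** Rényi entropy, Shannon entropy, Tsallis entropy, lacunary series, local limit theorem, rate of convergence.

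**MSC2020:** Primary 94A17, 60F05; Secondary 42A55.

## I. Introduction

For a random variable $X$ with density $p$, the Shannon entropy is
$$H(X)=-\int p\log p .$$
Among variables of variance one it is maximized by the standard Gaussian $G$, whose density we denote by $\phi$. A central limit theorem for normalized sums
$$S_n=\frac1{\sqrt n}\sum_{k=1}^nX_k$$
therefore raises the question of whether $H(S_n)\to H(G)$, and how fast.

For independent and identically distributed (IID) summands the answer is known. Following Linnik [1], Barron [2] proved convergence whenever some $H(S_n)$ is finite. Artstein, Ball, Barthe and Naor [3], and Johnson and Barron [4], obtained the rate $O(1/n)$ under a Poincaré inequality. Bobkov, Chistyakov and Götze [5] obtained asymptotic expansions under moment conditions.

The Rényi and Tsallis entropies of order $\alpha>0$, $\alpha\neq1$, are
$$R_\alpha(X)=\frac1{1-\alpha}\log\int p^\alpha,\qquad T_\alpha(X)=\frac1{1-\alpha}\Big(\int p^\alpha-1\Big),$$
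and $R_1=T_1=H$. Cui, Sun and Ding [6] proved that both converge at a polynomial rate, for every $\alpha>0$, when IID summands have all moments and some $S_n$ has a bounded density. Bobkov and Marsiglietti [7] found the term of order $1/n$ for $\alpha>1$. Li, Marsiglietti and Melbourne [8] treated random vectors.

Cui, Sun and Ding suggested carrying their results over to dependent summands. Entropy methods for dependent variables appear in Carlen and Soffer [9] and in Johnson [10], who works with mixing sequences perturbed by Gaussian noise. We consider a classical family of dependent summands,
$$X_k=\sqrt2\cos(\lambda_kU+\theta_k),\qquad U\text{ uniform on }[0,2\pi].\tag{1}$$
They are identically distributed and uncorrelated, but any one of them determines all the others up to finitely many possibilities.

Salem and Zygmund [11] proved in 1947 that $S_n$ converges weakly to $G$ under Hadamard's gap condition. See [12] for the subsequent theory. For frequencies $\lambda_k=b^k$, transfer operators give local limit theorems [13], [14]. A general lacunary sequence has no such operator. To our knowledge, even convergence in total variation has not been established in that generality.

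Let $p_n$ be the density of $S_n$ and $\kappa_j$ its $j$th cumulant, and put
$$D_n(\alpha)=-\frac{2-\alpha}{12\alpha}\kappa_3^2+\frac{1-\alpha}{8\alpha}\kappa_4+\frac{(1-\alpha)^2}{48\alpha^2}\kappa_6 .$$

**Main Theorem.** *Let $X_k$ be given by (1), where*

1. *the $\lambda_k$ are positive integers with $\lambda_{k+1}\ge q\lambda_k$ for some $q>1$;*
2. *the $\theta_k$ are arbitrary real numbers.*

*There is $\alpha_q\in(1,2]$, depending only on $q$ and equal to $2$ when $q\ge2$, such that for $0<\alpha<\alpha_q$ we have $D_n(\alpha)=O(1/n)$ and*
$$R_\alpha(S_n)-R_\alpha(G)=D_n(\alpha)+O(n^{-4/3}),\tag{2}$$
$$T_\alpha(S_n)-T_\alpha(G)=D_n(\alpha)\int\phi^\alpha+O(n^{-4/3}).\tag{3}$$
*For $\alpha\ge2$ and every $n$, $R_\alpha(S_n)=T_\alpha(S_n)=-\infty$.*

*Furthermore, $\|p_n-\phi\|_1=O(n^{-1/2})$. For every $B>0$ and every Borel set $E$ of Lebesgue measure $|E|\ge n^{-B}$,*
$$\mathbb P(S_n\in E)=\mathbb P(G\in E)+O(n^{-1/2}|E|).\tag{4}$$
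*The implied constants depend only on $q$, $\alpha$ and $B$.*

In particular, every Hadamard sequence satisfies
$$H(G)-H(S_n)=\tfrac1{12}(\mathbb ES_n^3)^2+O(n^{-4/3}).$$
For $\lambda_k=2^k$ and $\theta_k=0$ this is asymptotic to $3/(8n)$. Formula (4) is a local limit theorem on all polynomially small scales.

The range of orders must depend on $q$. For every $q<2$ convergence can fail at order $3/2$, and no order $\alpha>1$ works for all $q>1$ (Remark 2).

The first two terms of $D_n$ are those found in [7] for IID sums. The third is negligible there. Here it need not be, since $\kappa_6$ has order $1/n$ when $\lambda_k=2^k+1$ [15].

The main step of the proof is a bound for the characteristic function at all polynomially large arguments (Lemmas 4 and 6). The difficulty is that small integer combinations of high frequencies can equal low frequencies, so distant blocks of summands need not be nearly independent. We use the translation invariance of $U$ in place of independence.

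## II. Convergence of Rényi entropy and Tsallis entropy

The criterion in [6, Theorem 1] requires uniformly bounded densities, and every $p_n$ above is unbounded. The next theorem replaces that requirement by an accurate approximation in $L^1$ and a crude bound in $L^\beta$. Let $\mathrm{He}_j$ be the monic Hermite polynomials for the weight $\phi$.

**Theorem 1.** *Let $Y_n$ have mean $0$, variance $1$ and density $p_n$. Put $c_j=\mathbb E\,\mathrm{He}_j(Y_n)$ and $P_M=\sum_{j=3}^Mc_j\mathrm{He}_j/j!$. Assume that*

1. *$c_j=O(n^{-j/6})$ for each $j$, and for every $A>0$ there is $M\ge6$ with $\|p_n-\phi(1+P_M)\|_1=O(n^{-A})$;*
2. *$|Y_n|\le n$ for large $n$;*
3. *$\|p_n\|_\beta=O(n)$ for some $\beta>1$.*

*Then (2) and (3) hold for $Y_n$ and every $0<\alpha<\beta$.*

**Remark 1.** Condition 3 allows the norms to grow, because condition 1 absorbs any fixed power of $n$. The final Taylor expansion below is the one used in [5], [7].

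**Lemma 1.** *Under the conditions of Theorem 1, fix $0<\alpha<\beta$. For a suitable $M\ge 6$, the function $g_n=\phi(1+P_M)\mathbf 1_{\{|x|\le\log n\}}$ satisfies*
$$\int|p_n^\alpha-g_n^\alpha|+\int|p_n\log p_n-g_n\log g_n|=O(n^{-2}).$$

*Proof.* Given $A$, choose $M$ by condition 1. For large $n$ we have $|P_M|\le1/2$ on $[-\log n,\log n]$, so $0\le g_n\le1$. The function $e_n=|p_n-g_n|$ is supported in $[-n,n]$, with $\|e_n\|_1=O(n^{-A})$ and $\|e_n\|_\beta=O(n)$. By Hölder's inequality, $\int e_n^\gamma=O(n^{-2})$ for any fixed $\gamma\in(0,\beta)$ once $A$ is large enough. The lemma follows, because for $x\ge0$ and $0\le y\le1$,
$$|x^\alpha-y^\alpha|\le C\big(|x-y|+|x-y|^\alpha\big),$$
$$|x\log x-y\log y|\le C\big(|x-y|^{1/2}+|x-y|^{(1+\beta)/2}\big).\qquad\square$$

*Proof of Theorem 1.* First let $\alpha\ne1$, and let $Z=G/\sqrt\alpha$, whose density is $\phi^\alpha/\int\phi^\alpha$. The coefficients of $P_M$ are $O(n^{-1/2})$. Lemma 1 and Taylor's formula give
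$$\frac{\int p_n^\alpha}{\int\phi^\alpha}=1+\alpha\,\mathbb EP_M(Z)+\frac{\alpha(\alpha-1)}2\mathbb EP_M(Z)^2+O(n^{-3/2}).$$
Odd terms have mean zero. Terms containing $c_j$ with $j\ge8$, or $c_jc_l$ with $j+l\ge8$, are $O(n^{-4/3})$. For the remaining terms we use
$$\mathbb E\,\mathrm{He}_{2j}(Z)=(2j-1)!!\Big(\frac{1-\alpha}\alpha\Big)^j,\qquad \mathbb E\,\mathrm{He}_3(Z)^2=\frac{15-18\alpha+9\alpha^2}{\alpha^3},$$
together with $c_3=\kappa_3$, $c_4=\kappa_4$ and $c_6=\kappa_6+10\kappa_3^2$. The ratio becomes $1+(1-\alpha)D_n(\alpha)+O(n^{-4/3})$. Since $D_n(\alpha)=O(n^{-2/3})$, both formulas follow.

Now let $\alpha=1$. The polynomial $P_M$ is orthogonal to $1$ and $x^2$ with respect to $\phi$. Hence
$$H(Y_n)=H(G)-\tfrac12\mathbb EP_M(G)^2+O(n^{-3/2})=H(G)-\tfrac1{12}\kappa_3^2+O(n^{-4/3}).\qquad\square$$

## III. Proof of Main Theorem

Positive constants $c,C$ depend only on $q$ and on exponents that have been fixed. We write $\langle F\rangle_I$ for the mean of $F$ over an interval $I$, and $\langle F\rangle$ when $I=[0,2\pi]$. Put
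$$W(x)=\sum_{k=1}^n\cos(\lambda_kx+\theta_k),\qquad\Phi(t)=\langle e^{itW}\rangle .$$

A *lacunary sum* is a function $f(x)=\sum b_k\cos(\lambda_kx+\vartheta_k)$, with arbitrary real phases and with $k$ in a subset of $\{1,\dots,n\}$. Its coefficients are real unless stated otherwise, and $\|f\|=(\sum b_k^2)^{1/2}$. The difference $\Delta_hf=f(\cdot+h)-f$ is a lacunary sum with coefficients $b_k\,d(\lambda_kh)$, where
$$d(y)=|e^{iy}-1|.$$
Fix an integer $r_0$ with $q^{r_0}\ge4$. A *class* is a set of indices congruent modulo $r_0$.

We use two classical facts. The first is the sub-Gaussian bound [16, Ch. V, §8]
$$\mathbb P\big(|f(U)|>y\|f\|\big)\le Ce^{-cy^2}.\tag{5}$$
The second is that, for a suitable $C_0$, if all frequencies of $f$ are at least $C_0/|I|$, then
$$\langle f^2\rangle_I\ge c\|f\|^2,\qquad\langle f^4\rangle_I\le C\|f\|^4.\tag{6}$$
To check (6), note that a nonzero number $\pm\lambda_k\pm\lambda_l$ has modulus comparable to $\max(\lambda_k,\lambda_l)$. Termwise integration then gives the first bound. Also, an interval of length $1/|I|$ contains boundedly many of these numbers, counted with multiplicity. The second bound follows on majorizing $\mathbf 1_I$ by a nonnegative function of integral $C|I|$ with spectrum in $[-1/|I|,1/|I|]$.

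We begin with small coefficients, using the classical expansion in Bessel functions.

**Lemma 2.** *There is $b_0\in(0,1)$ such that, for complex coefficients with $|b_k|\le b_0$,*
$$\Big|\exp\Big(\tfrac14\sum b_k^2\Big)\langle e^{if}\rangle\Big|\le\exp\Big(C\sum|b_k|^3\Big).$$
*If these coefficients are real, then $|\langle e^{if}\rangle|\le\exp(-\|f\|^2/8)$.*

*Proof.* We have $e^{ib\cos y}=\sum_mi^mJ_m(b)e^{imy}$. For small $b$,
$$J_0(b)=\exp\big(-b^2/4+O(|b|^4)\big),\qquad |J_m(b)/J_0(b)|\le|b|^{|m|}/|m|!.$$
Put $z_j=|b_j|$ and, for integers $\nu$,
$$A_k(\nu)=\sum_{m_1\lambda_1+\dots+m_k\lambda_k=\nu}\ \prod_{j\le k}\frac{z_j^{|m_j|}}{|m_j|!},\qquad M_k=\max_\nu A_k(\nu),$$
with $M_0=1$. It suffices to show that $M_n\le\exp(C\sum z_k^3)$.

Using $|\nu|\le\sum|m_j|\lambda_j$ and lowering one $|m_j|$ by one, we get
$$|\nu|A_k(\nu)\le\sum_{j\le k}\lambda_jz_j\big(A_k(\nu-\lambda_j)+A_k(\nu+\lambda_j)\big).\tag{7}$$
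Let $\zeta_k=\sum_{j\le k}q^{j-k}z_j$ and $\varepsilon=(1-1/q)/2$. If $|\nu|>\varepsilon\lambda_k$, then (7) gives $A_k(\nu)\le2\zeta_kM_k/\varepsilon$, which is less than $M_k$ when $b_0$ is small. So the maximum is attained at some $|\nu|\le\varepsilon\lambda_k$.

For this $\nu$ and $m\ne0$, the number $\nu'=\nu-m\lambda_k$ satisfies $|\nu'|\ge\varepsilon\lambda_k$ and $|\nu'\pm\lambda_j|\ge\varepsilon\lambda_k$ for all $j<k$. Two applications of (7) give $A_{k-1}(\nu')\le C\zeta_k^2M_{k-1}$. Summing over $m_k$ yields
$$M_k\le(1+Cz_k\zeta_k^2)M_{k-1}.$$
Finally, $\sum z_k\zeta_k^2\le\sum\zeta_k^3\le C\sum z_k^3$ by Young's inequality. The real case follows after decreasing $b_0$. $\square$

For larger coefficients we use Weyl–van der Corput differencing. Let $\rho$ be a probability measure on the circle with nonnegative Fourier coefficients. Since $\langle e^{i\Delta_hf}\rangle=\sum_m|\widehat{e^{if}}(m)|^2e^{imh}$, we have
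$$|\langle e^{if}\rangle|^2\le\int|\langle e^{i\Delta_hf}\rangle|\,\rho(dh).\tag{8}$$

We shall choose $\rho$ so that differencing shrinks the coefficients without destroying too many of them. For a class $\mathcal J$, consider the Riesz product
$$\rho_{\mathcal J}(dh)=\prod_{k\in\mathcal J}(1+\cos\lambda_kh)\,\frac{dh}{2\pi}.$$
It is a probability measure with nonnegative Fourier coefficients, and $\int\cos(\lambda_kh)\,d\rho_{\mathcal J}=1/2$ for $k\in\mathcal J$.

**Lemma 3.** *For an integer $M\ge2$, let $\nu_M(h)$ be the number of $k\le n$ with $d(\lambda_kh)\le1/M$. There is $c_0=c_0(q)>0$ such that, for every class $\mathcal J$,*
$$\rho_{\mathcal J}\{\nu_M>30n/\sqrt M\}\le e^{-c_0n/M}.$$

*Proof.* See the Appendix. $\square$

**Lemma 4.** *For $|t|\ge b_0$,*
$$|\Phi(t)|\le C\exp\big(-cn(2+|t|)^{-C}\big).$$

*Proof.* For $0<s<1$, the binomial series for $(1-\cos y)^{s/2}$ shows that
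$$d(y)^s=a_0-\sum_{j\ge1}a_j\cos jy,\qquad a_j\ge0,\quad\sum a_j<\infty .$$
Since $\log d(y)=-\sum_{j\ge1} j^{-1}\cos jy$, we have $a_0=1+O(s^2)$ and $a_1=s+O(s^2)$. Fix $s$ and $\varepsilon\in(0,1/2)$ with
$$a_0-\frac{a_1}{2r_0}\le1-2\varepsilon .$$

Let $r=\lceil C_1\log(2+|t|)\rceil$, where $C_1$ will be chosen large. Let $M$ be the least power of two with $\sqrt M\ge120r$, and put
$$\tau=\frac{c_0n}{4M},\qquad\delta=Me^{-\varepsilon\tau}.$$
The number $\delta^{2^{-r}}$ obeys a bound of the form claimed in the lemma, so we may assume $\delta<1$. Call $h$ *regular* if $\nu_{2^j}(h)\le30n2^{-j/2}$ for $1\le j\le\log_2M$.

*Step 1: one difference.* Given a nonzero lacunary sum $f$, put
$$Y(h)=\frac{\sum|b_k|^sd(\lambda_kh)^s}{\sum|b_k|^s}\in[0,2].$$
Choose a class $\mathcal J$ carrying at least a fraction $1/r_0$ of $\sum|b_k|^s$. Then $\int Y\,d\rho_{\mathcal J}\le1-2\varepsilon$.

Let $\rho=Z^{-1}e^{-\tau Y}\rho_{\mathcal J}$, where $Z$ makes $\rho$ a probability measure. All nonconstant Fourier coefficients of $-Y$ are nonnegative, so all Fourier coefficients of $\rho$ are nonnegative. Jensen's inequality gives $Z\ge e^{-\tau(1-2\varepsilon)}$. Hence
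$$\rho\{Y>1-\varepsilon\}\le e^{-\varepsilon\tau},\qquad\rho\le e^{2\tau}\rho_{\mathcal J}.$$
By Lemma 3, the irregular $h$ have $\rho$-measure at most $e^{-2\tau}\log_2M$. So (8) provides a regular $h$ with
$$Y(h)\le1-\varepsilon,\qquad|\langle e^{if}\rangle|^2\le|\langle e^{i\Delta_hf}\rangle|+\delta.\tag{9}$$

*Step 2: iteration.* Apply Step 1 $r$ times, starting from $tW$. At most $30rn/\sqrt M\le n/4$ indices ever receive a factor $d(\lambda_kh)\le1/M$. In particular, the sums never vanish. For the other indices, regularity bounds the sum of $\log^+(1/d(\lambda_kh))$ by $Cn$ in each round.

Let $f$ be the final sum and $b_k$ its coefficients. By Markov's inequality, there is a set $\mathcal K$ of at least $n/2$ indices with $|b_k|\ge b_0e^{-Cr}$. Also
$$\sum|b_k|^s\le(1-\varepsilon)^r|t|^sn\le\varepsilon_1n,$$
where $\varepsilon_1$ is as small as we wish if $C_1$ is large.

*Step 3: the remaining large coefficients.* For each $k$ with $|b_k|>b_0/2$, cut the circle into $\lceil2\pi|b_k|/b_0\rceil$ equal arcs. Sort the points $h$ according to the arcs containing the numbers $\lambda_kh$. There are at most $\exp(C\sum|b_k|^s)$ cells, so one cell has normalized measure at least $e^{-C\varepsilon_1n}$.

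Let $\rho$ be the law of the difference of two independent uniform points of this cell. It has nonnegative Fourier coefficients and density at most $e^{C\varepsilon_1n}$. For $\rho$-almost every $h$, all coefficients of $\Delta_hf$ have modulus at most $b_0$.

By (5), outside a set of normalized measure $Ce^{-cn}$,
$$\sum_{k\in\mathcal K}d(\lambda_kh)^2=2|\mathcal K|-2\sum_{k\in\mathcal K}\cos\lambda_kh\ge n/2 .$$
For small $\varepsilon_1$, the exceptional set has $\rho$-measure at most $Ce^{-cn/2}$. Now (8) and Lemma 2 give $|\langle e^{if}\rangle|\le C\exp(-cne^{-Cr})$.

Working back through (9), we obtain
$$|\Phi(t)|\le2\max\big(|\langle e^{if}\rangle|,\delta\big)^{2^{-r}},$$
which proves the lemma. $\square$

Lemma 4 is useful only up to a small power of $n$. To go further we need to know that a lacunary sum is rarely very small. Estimates of this kind go back to Nazarov [17] and to Nazarov, Nishry and Sodin [18]. We include a proof because we need a version on short intervals.

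**Lemma 5.** *Let $L$ be sufficiently large in terms of $q$. Let $f\ne0$ be a lacunary sum with at most $e^L$ terms, all of frequency at least $e^L/|I|$. Then*
$$\big|\{x\in I:|f(x)|\le e^{-L}\|f\|\}\big|\le\exp(-cL^{1/8})\,|I|.$$

*Proof.* See the Appendix. $\square$

**Lemma 6.** *Fix $0<a<A$. If $n$ is sufficiently large in terms of $q,a,A$, then $|\Phi(t)|\le n^{-A}$ for $n^a\le|t|\le n^A$.*

*Proof.* We construct families of translations that act on disjoint blocks of frequencies, and show that each family produces cancellation. Assume $t>0$, and put
$$N=\lceil t^{1/100}\rceil,\quad\eta=n^{-4A-4},\quad g=\lceil\log_q(1/\eta)\rceil,\quad K=\lceil(\log n)^{9/10}\rceil .$$

*Step 1: blocks and translations.* Working downward from the index $n$, choose blocks $B_1,\dots,B_K$ of consecutive indices, leaving $2g$ indices between neighbouring blocks. If $m_l$ indices lie above $B_l$, take
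$$|B_l|=g+\lceil C_2(m_l+1)\log n\rceil ,$$
with $C_2$ large. This uses at most $(C\log n)^K=n^{o(1)}$ indices. So the blocks fit, and $|B_l|\le N^{1/8}$. Let $f_l$ be the part of $tW$ indexed by $B_l$, and $\Lambda_l$ its smallest frequency.

Delete the lowest $g$ indices of $B_l$, and let $\mathcal J$ be a largest class in what remains. The points
$$\pi\sum_{k\in\mathcal J}\epsilon_k/\lambda_k,\qquad\epsilon_k\in\{0,1\},$$
lie in $[0,2\pi\eta/\Lambda_l]$. If $h$ is the difference of two of them and $k$ is the least index at which they differ, then $\lambda_kh$ is within $\pi/3$ of $\pm\pi$.

For large $C_2$ we have $2^{|\mathcal J|}\ge N\lceil2\pi/\eta\rceil^{m_l}$. By the pigeonhole principle, there is a set $\mathcal H$ of $N$ points whose nonzero differences $h$ satisfy
$$|h|\le\frac{2\pi\eta}{\Lambda_l},\qquad\max_{k\notin B_l}d(\lambda_kh)\le2\pi\eta,\qquad\max_{k\in B_l}d(\lambda_kh)\ge1.\tag{10}$$
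Translate $\mathcal H$ so that it contains $0$.

We shall take $\mathcal H_l$ to be either $\mathcal H$, or $\{h,2h,\dots,Nh\}$ for one of these differences $h$. Put
$$v_l(x)=\frac1N\sum_{h'\in\mathcal H_l}e^{if_l(x+h')}.$$
We claim that the choice can be made so that
$$\langle|v_l|\rangle_I\le\exp\big(-c(\log n)^{1/8}\big)\quad\text{whenever }|I|=\frac1{\eta\Lambda_l}.\tag{11}$$

For $h$ as in (10), let $y_k\in(-\pi,\pi]$ be congruent to $\lambda_kh$ modulo $2\pi$. Let $k_0$ be the largest index in $B_l$ with $|y_{k_0}|\ge N^{-3}$, and put $\xi=t^{2/3}\lambda_{k_0}$. Call $h$ *sharp* if
$$t|y_k|\le N^{-1/4}\quad\text{for all }k\in B_l\text{ with }\lambda_k>\xi .$$
Below, Lemma 5 is applied with $L=\frac14\log N$.

*Step 2: all nonzero differences are sharp.* Take $\mathcal H_l=\mathcal H$. For such a difference $h$, let $u$ be the part of $\Delta_hf_l$ with frequencies at most $\xi$. Then
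$$|\Delta_hf_l-u|\le N^{-1/8},\qquad\|u'\|\ge ctN^{-3}\lambda_{k_0},\qquad\sup|u''|\le C\xi\|u'\|.$$
Put $y=N/\|u'\|$. Then $y\le\eta|I|$ and $y^2\sup|u''|\le CN^5t^{-1/3}\le C/N$. Averaging over translations in $[0,y]$ and using Taylor's formula gives
$$|\langle e^{i\Delta_hf_l}\rangle_I|\le\Big\langle\min\Big(1,\frac2{y|u'|}\Big)\Big\rangle_I+CN^{-1/8}.$$
By Lemma 5, this is at most $\exp(-c(\log n)^{1/8})$, for every interval $I$ of the given length. Expanding $\langle|v_l|^2\rangle_I$ proves (11).

*Step 3: some difference $h$ is not sharp.* Take $\mathcal H_l=\{h,\dots,Nh\}$. Expanding the square gives
$$\langle|v_l|^2\rangle_I\le\frac2N\sum_{j=0}^{N-1}|\langle e^{i\Delta_{jh}f_l}\rangle_I|+CN\eta.\tag{12}$$
In this step $k$ ranges over $B_l$. Since $h$ is not sharp, continuity provides $0<s\le1/\xi$ with
$$\max_{k>k_0}\,t|y_k|\min(1,\lambda_ks)^2=N^{-1/4}.\tag{13}$$

Let $s_1,s_2$ be independent, each the difference of two independent uniform points of $[0,s]$. Note that $s\le\eta|I|$. Averaging over translations and applying Cauchy–Schwarz, twice in succession, shows that every real function $u$ satisfies
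$$|\langle e^{iu}\rangle_I|^4\le\operatorname{Re}\mathbb E\langle e^{i\Delta_{s_1}\Delta_{s_2}u}\rangle_I+C\eta.\tag{14}$$
Define the lacunary sum
$$w=-t\,\Delta_{s_1}\Delta_{s_2}\sum_{k>k_0}y_k\sin(\lambda_kx+\theta_k).$$
Uniformly for $0\le j<N$,
$$\Delta_{s_1}\Delta_{s_2}\Delta_{jh}f_l=jw+O(1/N).$$
Indeed, the indices $k\le k_0$ contribute $O(t\lambda_{k_0}^2s^2)=O(t^{-1/3})$. For $k>k_0$, use $e^{ijy_k}-1=ijy_k+O(|y_k|/N)$ and (13). Averaging (14) over $j$ now gives
$$\frac1N\sum_{j=0}^{N-1}|\langle e^{i\Delta_{jh}f_l}\rangle_I|^4\le\mathbb E\Big\langle\Big|\frac1N\sum_{j=0}^{N-1}e^{ijw}\Big|\Big\rangle_I+\frac CN.$$

By (13), $|w|\le4N^{-1/8}\le1$. The geometric average is therefore at most $\min(1,\pi/(N|w|))$ in modulus. For the maximizing index $k$ in (13), both $d(\lambda_ks_1)$ and $d(\lambda_ks_2)$ exceed $N^{-1/8}\min(1,\lambda_ks)$, except with probability $CN^{-1/8}$. When they do, $\|w\|\ge N^{-1/2}$. Lemma 5 then gives $|w|\ge N^{-3/4}$ outside a fraction $\exp(-c(\log n)^{1/8})$ of $I$. Together with (12) and Hölder's inequality, this proves (11).

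*Step 4: multiplying the gains.* Let $f_0=tW-\sum_lf_l$. For $h_l\in\mathcal H_l$, (10) implies
$$tW\Big(x+\sum_lh_l\Big)=f_0(x)+\sum_lf_l(x+h_l)+O(tnKN\eta).$$
Averaging over $x$ and the $h_l$ gives
$$|\Phi(t)|\le\Big\langle\prod_l|v_l|\Big\rangle+CtnKN\eta .$$
The frequencies in later blocks are at most $\eta^2\Lambda_l$. Hence $\prod_{j>l}|v_j|$ varies by at most $CKt\eta$ on an interval of length $1/(\eta\Lambda_l)$. Averaging over such intervals and using (11) removes the factors one at a time, so
$$|\Phi(t)|\le\exp\big(-cK(\log n)^{1/8}\big)+Ctn^2N\eta .$$
Since $9/10+1/8>1$, this is at most $n^{-A}$ for large $n$. $\square$

The finest scales are controlled by the derivative. Put $Q=W'/\lambda_n$.

**Lemma 7.** *There is $s_q\in(0,1]$, equal to $1$ when $q\ge2$, such that $\langle|Q|^{-s}\rangle\le C(q,s)$ for all $n$ and all $0<s<s_q$.*

*Proof.* See the Appendix. $\square$

**Lemma 8.** *The variables $S_n$ satisfy condition 1 of Theorem 1.*

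*Proof.* The generating function of the Hermite polynomials gives
$$e^{t^2/2}\,\mathbb Ee^{itS_n}=1+\sum_{j\ge3}c_j\frac{(it)^j}{j!}.$$
By Lemma 2, this entire function is bounded by $C$ on the disc $|t|\le n^{1/6}$. Cauchy's estimate gives $|c_j|/j!\le Cn^{-j/6}$.

Let $\tilde p_n=\phi(1+P_M)$. For real $|t|\le n^{1/12}$, the Fourier transforms of $p_n$ and $\tilde p_n$ therefore differ by at most $Cn^{-M/12}e^{-t^2/2}$. For any fixed $B$, both transforms are smaller than every power of $1/n$ on $n^{1/12}\le|t|\le n^{2B}$. For $p_n$ this follows from $\mathbb Ee^{itS_n}=\Phi(t\sqrt{2/n})$ and Lemmas 2, 4 and 6, with $a$ small.

Let $\gamma$ be the centered Gaussian density with standard deviation $n^{-B}$. Given $A$, Fourier inversion shows that for large $M$,
$$\|(p_n-\tilde p_n)*\gamma\|_\infty=O(n^{-A-1}).\tag{15}$$

To remove the smoothing, fix $0<s<s_q$. Choose a smooth function $0\le\chi\le1$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $[-1,1]$. Regard $S_n$ as the function $\sqrt{2/n}\,W$. For $0<\delta\le1$, split its law using the weights $\chi(Q/\delta)$ and $1-\chi(Q/\delta)$.

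By Lemma 7, the second part has mass at most $C\delta^s$. For the first part, integration by parts and $|Q'|\le C\lambda_n$ give, for smooth $\psi$,
$$|\langle\psi'(S_n)\chi(Q/\delta)\rangle|=\Big|\Big\langle\psi(S_n)\Big(\frac{\chi(Q/\delta)}{S_n'}\Big)'\Big\rangle\Big|\le C\sqrt n\,\delta^{-2}\|\psi\|_\infty .$$
So its density has total variation at most $C\sqrt n\,\delta^{-2}$. Taking $\delta=\min(1,|y|^{1/3})$ yields
$$\|p_n(\cdot+y)-p_n\|_1\le C\sqrt n\,|y|^{s/3}.$$

For large $B$, convolution with $\gamma$ thus changes both $p_n$ and $\tilde p_n$ by $O(n^{-A})$ in $L^1$. Now integrate (15) over $[-n,n]$. Outside this interval, $p_n$ vanishes and the integral of $|\tilde p_n|$ is $O(n^{-A})$. $\square$

**Proof of Main Theorem.** Put $\alpha_q=1+s_q$. Condition 1 of Theorem 1 is Lemma 8, and condition 2 holds because $|S_n|\le\sqrt{2n}$. For almost every $y$,
$$p_n(y)=\frac1{2\pi}\sum_{x:\,S_n(x)=y}\frac1{|S_n'(x)|},$$
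and the sum has at most $2\lambda_n$ terms. For $0<s<s_q$, Hölder's inequality, a change of variables and Lemma 7 give
$$\int p_n^{1+s}\le(\lambda_n/\pi)^s\langle|S_n'|^{-s}\rangle\le Cn^{s/2}.$$
Thus condition 3 holds for every $1<\beta<\alpha_q$, which proves (2) and (3).

Lemma 8 gives $\kappa_3^2=O(1/n)$ and $\kappa_6=O(1/n)$. For $\kappa_4$, expand $\mathbb ES_n^4$ over the solutions of
$$\pm\lambda_{k_1}\pm\lambda_{k_2}\pm\lambda_{k_3}\pm\lambda_{k_4}=0.$$
Solutions that cancel in pairs contribute $3+O(1/n)$. In any other solution the three largest frequencies are comparable, and they determine the fourth once the signs are given. There are $O(n)$ such solutions, each contributing $O(n^{-2})$. Hence $\kappa_4=O(1/n)$ and $D_n(\alpha)=O(1/n)$.

The $L^1$ and $L^\infty$ norms of $\phi P_M$ are $O(n^{-1/2})$. So Lemma 8 with $A=B+1$ gives the total variation bound and (4).

Finally, suppose that $S_n(x)-S_n(x_0)=O(|x-x_0|^m)$ at some point $x_0$, with $m\ge2$. Then, for small $\varepsilon$,
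$$\mathbb P(|S_n-S_n(x_0)|\le\varepsilon)\ge c(n)\,\varepsilon^{1/m}.$$
If $p_n$ belonged to $L^{m/(m-1)}$, Hölder's inequality would make this probability $o(\varepsilon^{1/m})$. Therefore
$$\int p_n^\alpha=\infty\qquad\text{for }\alpha\ge\frac m{m-1}.\tag{16}$$
A maximum point of $S_n$ gives $m=2$, which completes the proof. $\square$

**Remark 2.** Three examples show in what sense the theorem is sharp.

1. Let $\lambda_k=2^k$ and $\theta_k=0$. Then $\langle W^3\rangle=3(n-1)/4$, so $\kappa_3^2\sim9/(2n)$ and $H(G)-H(S_n)\sim3/(8n)$. By Lemma 8, $\|p_n-\phi\|_1$ has exact order $n^{-1/2}$.

2. Let $q<2$, and choose $r$ with $2-2^{1-r}\ge q$. The block
$$\sin((2^r-1)y)-\sum_{j=0}^{r-1}\sin(2^jy)$$
is $O(y^3)$. Concatenate its copies with $y=2^{(r+1)l}x$, $l\ge0$. All frequency ratios are at least $q$, and (16) gives $R_{3/2}(S_n)=-\infty$ for infinitely many $n$.

3. For $m\ge2$, the block
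$$\operatorname{Re}\Big[e^{i2^my}\prod_{j=0}^{m-1}(1-e^{i2^jy})\Big]$$
is $O(|y|^m)$. It has coefficients $\pm1$ at the frequencies $2^m,\dots,2^{m+1}-1$. Its copies with $y=2^lx$, $l\ge0$, form a Hadamard series with $R_{m/(m-1)}(S_n)=-\infty$ for infinitely many $n$.

## IV. Conclusion and discussion

For equal amplitudes, Hadamard's gap condition alone gives the Salem–Zygmund theorem in total variation and in Shannon entropy, at the rates familiar from independent summands. The Rényi and Tsallis entropies also detect the critical points of the sum. When $q\ge2$, these stop convergence exactly at order $2$.

We have not determined the largest admissible $\alpha_q$ for $1<q<2$. We know that it lies in $(1,3/2]$ and tends to $1$ as $q\downarrow1$. Our proofs also do not cover general amplitudes or frequency ratios tending to $1$.

## V. Appendix

**Proof of Lemma 3.** Let $F_M$ be the Fejér kernel of degree $M-1$ and mean one. Then $F_M(y)\ge M/2$ when $d(y)\le1/M$. Put $w=\lceil\log_q(4M)\rceil$, and let $\mathcal I$ be a set of indices congruent modulo $w$.

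For each $k\in\mathcal I$, delete from the Riesz product the factors with $\lambda_k/4<\lambda_j<4M\lambda_k$. There are at most $3+\log_4M$ of them, so their product is at most $8\sqrt M$.

Order the remaining factors, together with the functions $F_M(\lambda_kh)$ for $k\in\mathcal I$, by index. The smallest positive frequency of each is at least four times the largest frequency of its predecessor. Their product therefore has mean one. Hence
$$\rho_{\mathcal J}\{d(\lambda_kh)\le1/M\text{ for all }k\in\mathcal I\}\le(16/\sqrt M)^{|\mathcal I|}.$$
Sum over all subsets $\mathcal I$ of a residue class, and apply Hölder's inequality to the $w$ residue classes. This gives
$$\int2^{\nu_M/w}\,d\rho_{\mathcal J}\le\exp\Big(\frac{16n}{w\sqrt M}\Big).$$
Markov's inequality finishes the proof, since $30\log2>16$ and $w\le C\sqrt M$. $\square$

**Proof of Lemma 5.** We use the Turán–Nazarov inequality [17]. If $P$ is a linear combination of $m$ exponentials $e^{i\omega x}$ with real $\omega$, and $E$ is a subset of positive measure of an interval $I'$, then
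$$\sup_{I'}|P|\le\Big(\frac{C|I'|}{|E|}\Big)^{m-1}\sup_E|P|,\tag{17}$$
with an absolute constant $C$. By letting frequencies merge at $0$, one may include a polynomial of degree $D$, counted as $D+1$ terms.

Normalize $\|f\|=1$, and put $V=L^{3/4}$ and $K=\lfloor L^{1/4}/2\rfloor$. For $1\le l\le K$, let $\xi_l$ be the largest frequency $\lambda_k$ with $\sum_{j\ge k}b_j^2\ge e^{-2lV}$. Let $f_l$ be the part of $f$ with frequencies at most $\xi_l$. Then $\|f-f_l\|<e^{-lV}$, and the part of $f$ with frequencies in $[\xi_l,\xi_{l+1}]$ has norm at least $e^{-lV}/2$.

Put
$$\tau_l=2e^{-(l-1/2)V},\qquad E_l=\{x\in I:|f_l(x)|\le\tau_l\}.$$
By (6) and Markov's inequality, the set in the lemma lies in $\bigcap_lE_l$, apart from a set of measure $CKe^{-V}|I|$. We bound this intersection in two cases.

*Case 1: $\xi_{l+1}\le\xi_l\exp(L^{5/8})$ for some $l<K$.* Some frequency $\lambda_k\in[\xi_l,\xi_{l+1}]$ has $|b_k|\ge e^{-lV}/L$. Cut $I$ into intervals $I'$ of length between $L^2/\xi_l$ and $2L^2/\xi_l$.

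Take the uniform law on an interval of length $4q/((q-1)\lambda_k)$. Average $f_{l+1}(x)e^{-i\lambda_kx}$ against its $\lceil4L\rceil$-fold convolution, translated to have support in $I'$. Every nonconstant term is multiplied by a factor of modulus at most $2^{-4L}$. Thus $\sup_{I'}|f_{l+1}|\ge|b_k|/4$.

On $I'$, replace the terms of frequency at most $\xi_le^{-\sqrt L}$ by their Taylor polynomials of degree $\lceil4\sqrt L\rceil$. The total error is at most $e^{-2L}$, and the resulting function has at most $CL^{5/8}$ terms in the sense of (17). Therefore
$$\frac{|E_{l+1}\cap I'|}{|I'|}\le C\exp(-cV/L^{5/8})=C\exp(-cL^{1/8}).$$

*Case 2: $\xi_{l+1}>\xi_l\exp(L^{5/8})$ for all $l<K$.* Call an interval an *$l$-interval* if its length is between $2C_0/\xi_l$ and $4C_0/\xi_l$. Fix $l\le K-3$ and an $l$-interval $I'\subset I$, and put $D=\lceil4L^{1/8}\rceil$.

For $\lambda_k\ge\xi_{l+1}$, the inequality $d(\lambda_ks)\ge1$ holds for at least a third of the $s\in[0,2\pi/\xi_{l+1}]$. So for some such $s$, the part of $\Delta_s^Df_{l+2}$ with frequencies above $\xi_l$ has norm at least $ce^{-(l+1)V}$. The remaining part is bounded pointwise by
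$$C\sum_{j\le l}e^{-(j-1)V}\Big(\frac{2\pi\xi_j}{\xi_{l+1}}\Big)^D\le e^{-(l+2)V}.$$
By (6) and the Paley–Zygmund inequality,
$$|\Delta_s^Df_{l+2}(x)|>2^{D+1}\tau_{l+2}$$
on a fraction $c$ of the left half of $I'$. For each such $x$, one of the points $x,x+s,\dots,x+Ds\in I'$ satisfies $|f_{l+2}|>2\tau_{l+2}$. These points occupy a fraction at least $c/D$ of $I'$.

The entire function $f_{l+2}^2-\tau_{l+2}^2$ is bounded in modulus by $2\exp(2L+2\xi_{l+2}|\operatorname{Im}z|)$. At each of the points just found, it exceeds $e^{-2L}$. By Jensen's formula, its number of zeros in $I'$ is at most
$$C(L+\xi_{l+2}|I'|)\le C\xi_{l+2}|I'|.$$

Cut $I'$ into equal $(l+3)$-intervals. Those containing a zero form a fraction at most $C\xi_{l+2}/\xi_{l+3}\le c/(2D)$. Hence a fraction at least $c/(2D)$ of these intervals is disjoint from $E_{l+2}$. Start from a partition of $I$ into $1$-intervals and iterate over $l=1,4,7,\dots$. This gives
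$$\Big|\bigcap_lE_l\Big|\le\Big(1-\frac c{2D}\Big)^{K/3-1}|I|\le\exp(-cL^{1/8})\,|I|.\qquad\square$$

**Proof of Lemma 7.** The function $y\mapsto Q(y/\lambda_n)$ belongs to the family
$$u(y)=\sum_{j\ge0}\mu_j\sin(\mu_jy+\vartheta_j),\qquad\mu_0=1,\quad0\le\mu_{j+1}\le\mu_j/q .$$
This family is invariant under translation, is compact for locally uniform convergence on $\mathbb C$, and does not contain $0$. Hence there are $m\ge1$ and $c>0$ with $\max_{0\le j\le m}|u^{(j)}(y)|\ge c$ for all $u$ and all real $y$.

All derivatives are bounded by $q/(q-1)$. So on each interval of a fixed small length, one derivative of order at most $m$ has modulus at least $c/2$ throughout. We now use the sublevel estimate [19]: if $j\ge1$ and $|u^{(j)}|\ge1$ on an interval, then $|u|\le\delta$ on a subset of measure at most $C_j\delta^{1/j}$. It gives
$$\mathbb P(|Q(U)|\le\delta)\le C\delta^{1/m},$$
so $s_q=1/m$ is admissible. By Rolle's theorem, $Q$ also has boundedly many zeros in any interval of length $3/\lambda_n$.

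Now let $q\ge2$ and $0<s<1$. For $0\le j<n$, put $\mu_j=\lambda_{n-j}/\lambda_n\le2^{-j}$ and $\psi_j(x)=\lambda_{n-j}x+\theta_{n-j}$. Set $\mu_j=0$ for $j\ge n$, and let
$$F=\sum_{j<n}\mu_je^{i\psi_j},\qquad\text{so that}\qquad|Q|=|F|\,|\sin\arg F|.$$
By Rouché's theorem, $F$, as a polynomial in $z=e^{ix}$, has all its $\lambda_n$ zeros $\zeta$ in the open unit disc. Thus
$$(\arg F)'=\sum_\zeta\operatorname{Re}\frac z{z-\zeta}\ge\frac{\lambda_n}2.$$
On an interval $I$ of length $3/\lambda_n$, the bound on the zeros of $Q$ shows that $\arg F$ increases by at most $C$. Hence
$$\int_I|\sin\arg F|^{-s}\le C/\lambda_n .$$
It now suffices to cover $\{|F|\le\delta\}$ by $C\delta\lambda_n$ such intervals. Summation over dyadic $\delta\le2$ will then give $\langle|Q|^{-s}\rangle\le C\sum\delta^{1-s}\le C$.

We may assume $\delta\le1/400$. Let $l\ge2$ be the largest integer with $2^{-l}\ge100\delta$. If $|F(x)|\le\delta$, then
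$$\sum_{j\ge1}(2^{-j}-\mu_j)+\sum_{1\le j<n}\mu_j\big(1+\cos(\psi_j-\psi_0)\big)=\operatorname{Re}(e^{-i\psi_0}F)\le\delta .$$
Every term is nonnegative. So for $1\le j\le l$ we have $\mu_j\ge0.99\cdot2^{-j}$, and $\psi_j-\psi_0$ is within $0.15$ of $\pi$ modulo $2\pi$.

For $1\le j<l$, the positive integer $\omega_j=\lambda_{n-j}-\lambda_{n-j-1}$ therefore lies between $0.49\cdot2^{-j}\lambda_n$ and $0.51\cdot2^{-j}\lambda_n$. If $x$ and $x'$ both belong to $\{|F|\le\delta\}$, then each $\omega_j|x-x'|$ is within $0.6$ of $2\pi\mathbb Z$.

Suppose that $\omega_{l-1}|x-x'|\le0.6$. Since $\omega_j\le3\omega_{j+1}$, downward induction gives $\omega_1|x-x'|\le0.6$, and so $|x-x'|\le3/\lambda_n$. Cutting the circle into arcs of length at most $0.6/\omega_{l-1}$ yields a cover by $C\omega_{l-1}\le C\delta\lambda_n$ intervals, as required. $\square$
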